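\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\def\calA{{\mathcal{A}}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ninf}[1]{\|#1\|_{\ell^\infty}}

\begin{document}

\title{A Short Convergence Proof for Iterative Soft/Hard Thresholding with Continuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the recovery theorem of Jiao, Jin and Lu for iterative soft and
hard thresholding with homotopy continuation. We follow the vector that enters the thresholding
operator, and show that it stays within one threshold of the sparse signal $x^\dag$ in the
$\ell^\infty$ norm. This single inequality passes from one step to the next by a one-line estimate,
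and it implies both the support inclusion and the $O(\epsilon)$ error bound at noise level
$\epsilon$. The hypotheses and constants are those of the original theorem, and one argument
covers both thresholding rules.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{basic} task in sparse recovery is to estimate a vector
$x^\dag\in\mathbb{R}^p$ with few nonzero entries from measurements
\begin{equation}\label{eqn:model}
  y=\Psi x^\dag+\eta .
\end{equation}
Here the columns $\psi_1,\ldots,\psi_p$ of $\Psi\in\mathbb{R}^{n\times p}$ have unit Euclidean
norm, and the noise $\eta$ has Euclidean norm $\epsilon$.

Iterative soft thresholding (IST) \cite{DDD} and iterative hard thresholding (IHT) \cite{BD}
alternate a gradient step for $\frac12\|\Psi x-y\|^2$ with an entrywise map $T_\lambda$.
The \emph{threshold} of $T_\lambda$ is $\theta=\lambda$ for IST and $\theta=\sqrt{2\lambda}$ for
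IHT, and\footnote{This is the usual hard thresholding rule. The formula printed in
\cite[(4)]{JJL} omits the factor $u$, but the analysis there is for the usual rule.}
\begin{equation}\label{eqn:T}
  T_\lambda(u)=\begin{cases}
    0, & |u|\le\theta,\\
    u-\theta\,\mathrm{sgn}(u), & |u|>\theta,\ \text{IST},\\
    u, & |u|>\theta,\ \text{IHT}.
  \end{cases}
\end{equation}
A common way to accelerate such methods is continuation, in which $\lambda$ is lowered gradually
\cite{HYZ,XZ}. Jiao, Jin and Lu \cite{JJL} studied the versions with unit stepsize and
geometrically decreasing $\lambda$, called ISTC and IHTC. Under a coherence condition, they proved
that the output is supported within the true support and has $\ell^\infty$ error $O(\epsilon)$.
Their proof carries two properties of the iterate, a support inclusion and an error bound, through
the inner and the outer loop, and restores each property by its own matrix estimate.
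Zarka et al.\ \cite{ZTAM} adapted that proof to nonnegative soft thresholding with an auxiliary
matrix and one update per threshold. A support step followed by an error step also appears in the
analysis of learned IST \cite{CLWY} and of $\ell_{1\text{-}2}$ continuation \cite{HWY}.
Hu, Hu and Yang \cite{HHY} treated a general class of thresholding rules under the restricted
isometry property.

In this note we run the induction on the vector $z^k$ \emph{before} thresholding. This vector need
not be sparse, so there is no support to track, and all its coordinates obey the same bound. The
inductive statement becomes one inequality: the error in $z^k$ is at most the current threshold.
The view of $z^k$ as a noisy copy of the signal is borrowed from earlier work. It underlies message
passing \cite{DMM}, and identity \eqref{eqn:id} below is standard, see, e.g., \cite[(6)]{Ndaoud}.
Closest to our use of it is Maleki \cite{Maleki}, who bounded $\ninf{z^k-x^\dag}$ inductively,
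together with a hypothesis on the active set, for exact data and thresholds given by an order
statistic. Our observation is that for ISTC/IHTC the bound on $z^k$ sustains itself and yields the
whole theorem of \cite{JJL}.

Algorithm \ref{alg} is the method of \cite{JJL}, written with the updates numbered consecutively.
It performs $K_{max}$ updates for each $\lambda$, and multiplies $\lambda$ by $\gamma$ until the
target $\lambda^*$ is passed.

\begin{algorithm}[hbt!]
\caption{ISTC/IHTC \cite{JJL}}\label{alg}
\begin{algorithmic}[1]
  \STATE Given $\Psi$, $y$, $\lambda_0$, $\lambda^*$, $\gamma\in(0,1)$ and an integer
         $K_{max}\ge1$, put $x^0=0$ and $k=0$.
  \FOR{$\ell=1,2,\ldots$}
    \STATE Put $\lambda_\ell=\gamma\lambda_{\ell-1}$. If $\lambda_\ell<\lambda^*$, return $x^*=x^k$.
    \FOR{$j=1,\ldots,K_{max}$}
      \STATE $z^{k+1}=x^k+\Psi^t(y-\Psi x^k)$.
      \STATE $x^{k+1}=T_{\lambda_\ell}(z^{k+1})$, and increase $k$ by one.
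    \ENDFOR
  \ENDFOR
\end{algorithmic}
\end{algorithm}

The recovery theorem is restated as Theorem \ref{thm:main}. Its proof uses no outside result.

\section{Convergence analysis}

Write $\calA^\dag=\supp(x^\dag)$ and $s=|\calA^\dag|$. We begin with a familiar fact from
denoising (cf.\ \cite{Donoho}), in which $\Psi$ plays no role.

\begin{lemma}\label{lem:denoise}
Let $T_\lambda$ have threshold $\theta$. If $\ninf{z-x^\dag}\le\theta$, then
$\supp(T_\lambda(z))\subset\calA^\dag$ and $\ninf{T_\lambda(z)-x^\dag}\le2\theta$.
\end{lemma}
\begin{proof}
If $x_i^\dag=0$, then $|z_i|\le\theta$, so $T_\lambda(z_i)=0$. The bound holds because, by
\eqref{eqn:T}, $T_\lambda$ moves no entry by more than $\theta$.
\end{proof}

Let $\mu=\max_{i\ne j}|\langle\psi_i,\psi_j\rangle|$ denote the mutual coherence of $\Psi$.
The following assumption and parameter choice are those of \cite{JJL}.

\begin{assumption}\label{ass:mc}
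$\mu s<1/2$.
\end{assumption}

The target parameter is
\begin{equation}\label{eqn:lambda}
  \lambda^*=\begin{cases}
    C_1\epsilon,\quad C_1>\frac{1}{1-2\mu s}, & \text{ISTC},\\[2pt]
    C_0\epsilon^2,\quad C_0>\frac{1}{2(1-2\mu s)^2}, & \text{IHTC}.
  \end{cases}
\end{equation}
The bounds on $C_1$ and $C_0$ make the range of $\gamma$ below nonempty. As is implicit in
\cite{JJL}, we take $\epsilon>0$ and $\mu s>0$; see Remark \ref{rmk:limit} for the limiting cases.

\begin{theorem}[{\cite[Theorem 2]{JJL}}]\label{thm:main}
Under Assumption \ref{ass:mc}, run Algorithm \ref{alg} with $\lambda^*$ from \eqref{eqn:lambda},
any $K_{max}\ge1$, a sufficiently large $\lambda_0$, and
\begin{equation*}
  1>\gamma\ge\begin{cases}
    2\mu s/(1-1/C_1), & \text{ISTC},\\
    \big(2\mu s/(1-1/\sqrt{2C_0})\big)^2, & \text{IHTC}.
  \end{cases}
\end{equation*}
Then the algorithm terminates, and for its output $x^*$,
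\begin{itemize}
\item[(i)] $\supp(x^*)\subset\calA^\dag$;
\item[(ii)] the error is bounded by
\begin{equation*}
  \ninf{x^*-x^\dag}\le\begin{cases}
    (C_1-1)\epsilon/(\mu s), & \text{ISTC},\\
    (\sqrt{2C_0}-1)\epsilon/(\mu s), & \text{IHTC}.
  \end{cases}
\end{equation*}
\end{itemize}
Equality holds in (i) whenever $\min_{i\in\calA^\dag}|x_i^\dag|$ exceeds the bound in (ii).
\end{theorem}

\begin{proof}
Put $(q,C)=(\gamma,C_1)$ for ISTC and $(q,C)=(\sqrt\gamma,\sqrt{2C_0})$ for IHTC. In both cases
line 3 multiplies the threshold by $q<1$ and stops once it is below $C\epsilon$, and the lower
bound on $\gamma$ reads
\begin{equation}\label{eqn:budget}
  \frac{2\mu s}{q}+\frac1C\le1 .
\end{equation}
So the number $N$ of updates is finite, and $N\ge1$ for large $\lambda_0$. Let $\theta_k$ be the
threshold applied to $z^k$. We claim that
\begin{equation}\label{eqn:key}
  \ninf{z^k-x^\dag}\le\theta_k,\qquad 1\le k\le N.
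\end{equation}
For $k=1$ this holds when $\lambda_0$ is large, since $z^1=\Psi^ty$ does not depend on
$\lambda_0$. Suppose it holds for some $k<N$. By \eqref{eqn:model},
\begin{equation}\label{eqn:id}
  z^{k+1}-x^\dag=(I-\Psi^t\Psi)(x^k-x^\dag)+\Psi^t\eta .
\end{equation}
Since the $\psi_i$ are unit vectors, the entries of $I-\Psi^t\Psi$ are at most $\mu$ in modulus,
and those of $\Psi^t\eta$ at most $\epsilon$. By Lemma \ref{lem:denoise}, $x^k-x^\dag$ has at most
$s$ nonzero entries, each of modulus at most $2\theta_k$. As $q\theta_k\le\theta_{k+1}$ and
$C\epsilon\le\theta_{k+1}$, we get
\begin{equation}\label{eqn:step}
\begin{aligned}
  \ninf{z^{k+1}-x^\dag}&\le2\mu s\,\theta_k+\epsilon\\
  &\le\Big(\frac{2\mu s}{q}+\frac1C\Big)\theta_{k+1}\le\theta_{k+1},
\end{aligned}
\end{equation}
which proves \eqref{eqn:key}.

Lemma \ref{lem:denoise} applied to $z^N$ now gives (i). With the stopping rule
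$q\theta_N<C\epsilon$ and \eqref{eqn:budget}, it also gives
\begin{equation}\label{eqn:final}
  \ninf{x^*-x^\dag}\le2\theta_N<\frac{2C\epsilon}{q}\le\frac{(C-1)\epsilon}{\mu s},
\end{equation}
which is (ii). Finally, $x_i^*\ne0$ whenever $|x_i^\dag|$ exceeds this bound.
\end{proof}

\begin{remark}\label{rmk:limit}
If $\mu s=0$, the bound $2C\epsilon/q$ in \eqref{eqn:final} remains valid. If $\epsilon=0$, then
$\lambda^*=0$ and the algorithm does not stop. In that case \eqref{eqn:key} holds for every $k$,
so $x^k\to x^\dag$ geometrically, with $\supp(x^k)\subset\calA^\dag$ throughout.
\end{remark}

\begin{remark}
The induction works for any thresholds with $\theta_1\ge\ninf{\Psi^ty-x^\dag}$ and
$\theta_{k+1}\ge2\mu s\,\theta_k+\epsilon$. The fixed point $\epsilon/(1-2\mu s)$ of this
recursion accounts for both constants in \eqref{eqn:lambda}. Moreover, Lemma \ref{lem:denoise}
only needs a rule that vanishes on $[-\theta,\theta]$ and moves no point by more than $\theta$.
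Thus any rule lying between the soft and hard rules with threshold $\theta$ is covered.
Conditions of this kind on the rule are used in \cite{HHY} and \cite[Lemma 3.2]{HWY}.
\end{remark}

\section{Discussions}

The proof is complete at this point. We add a check that it asks no more of $\lambda_0$ than the
original proof does, and then compare the two arguments.

\subsection{Choice of the initial parameter}

Let $\theta_0$ be the threshold of $T_{\lambda_0}$, and $M=\ninf{x^\dag}$. The size of $\lambda_0$
was used only to ensure $N\ge1$ and \eqref{eqn:key} for $k=1$, where $\theta_1=q\theta_0$.
Identity \eqref{eqn:id} with $k=0$ gives
\begin{equation}\label{eqn:first}
  \ninf{\Psi^ty-x^\dag}\le\mu sM+\epsilon .
\end{equation}
The statement in \cite{JJL} does not quantify ``large''. The base case of its induction requires,
in our notation,
\begin{equation}\label{eqn:start}
  \mu sM\le(1-1/C)\,q\theta_0 .
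\end{equation}
This suffices here too. If $N\ge1$, then $\epsilon\le\theta_1/C$, so \eqref{eqn:first} and
\eqref{eqn:start} give \eqref{eqn:key} for $k=1$. If $N=0$, then $x^*=0$ and $q\theta_0<C\epsilon$,
so \eqref{eqn:start} gives (ii) directly.

The experiments in \cite{JJL} start from the computable value $\theta_0=\ninf{\Psi^ty}$. Every
$\theta_0\ge\ninf{\Psi^ty}$ is in fact admissible, as it is in the setting of
\cite[Theorem 3.1]{ZTAM}. Indeed, let $\bar\theta=\max(\theta_0,C\epsilon)$. Then
$\epsilon\le(1-2\mu s)\bar\theta$, and \eqref{eqn:first} yields
\begin{equation*}
  M\le\bar\theta+\mu sM+(1-2\mu s)\bar\theta,\quad\text{that is,}\quad M\le2\bar\theta .
\end{equation*}
If $\theta_0\ge C\epsilon$, this and \eqref{eqn:budget} imply \eqref{eqn:start}. Otherwise $x^*=0$
and $M\le2C\epsilon$, so (ii) follows from the last inequality in \eqref{eqn:final}.

\subsection{Comparison with earlier proofs}

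The proof in \cite{JJL} is already elementary, and ours shares its two basic facts: thresholding
moves an entry by at most $\theta$, and coherence bounds the interaction between columns.
Table \ref{tab:compare} lists what the change of variable removes.

\begin{table}[htb!]
\centering
\caption{Ingredients of the two proofs of Theorem \ref{thm:main}.}\label{tab:compare}
\begin{tabular}{lll}
\hline\hline
 & proof in \cite{JJL} & this note\\
\hline
inductive statement & support and error of $x^k$ & inequality \eqref{eqn:key}\\
inductions & inner and outer loop & one\\
estimates with $\Psi$ & on and off $\calA^\dag$ & one, \eqref{eqn:step}\\
submatrices of $\Psi$ & indexed by active sets & none\\
error radius & tuned multiple of $\theta$ & $\theta$ itself\\
outside results & \cite[Lemma 2.1]{JJL15} & none\\
hard thresholding & separate sketch & same argument\\
\hline\hline
\end{tabular}
\end{table}

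The saving has a simple cause. An $\ell^\infty$ bound on $x^k-x^\dag$ does not control the next
step by itself, since the error could be spread over all $p$ coordinates. It must be paired with a
support inclusion, and both must be proved again after each update. The bound \eqref{eqn:key}
implies both properties, and is restored without distinguishing active from inactive rows of
$\Psi^t\Psi$. Treating the active rows separately would replace $s$ by $s-1$ in those rows, but the
constants of Theorem \ref{thm:main} do not use that gain.

The later results cited in Section \ref{sec:intro} concern other algorithms or other hypotheses.
The nearest one, \cite[Theorem 3.1]{ZTAM}, states the bound of twice the threshold explicitly, but
covers neither hard thresholding nor $K_{max}>1$.

\section{Conclusion}

We have derived the recovery theorem for ISTC and IHTC, with its original hypotheses and constants,
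from one inequality for the vector before thresholding. The condition on $\gamma$ says that the
interference $2\mu s\,\theta_k$ left by one update, plus the noise $\epsilon$, fits under the next
threshold. Every update is therefore a denoising step with noise at most the threshold, and the
conclusions are read off from the last one.

\end{document}
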